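# Optimal Transport Can Slow Down Langevin Sampling of Product Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditionals of an entropic optimal transport plan can be sampled by running Langevin dynamics on the target, reweighted by a log-concave factor. It has been suggested that this factor speeds up mixing. We study the relaxation time of the diffusion at typical source points, for the quadratic cost, a worst-case source and a product target $(e^{-V})^{\otimes d}$. If $V$ is convex and $C^2$, the worst case tends exactly to $1/\inf V''$ as $d\to\infty$, however fast the target itself mixes. If $V$ is convex and is affine on an interval, the worst case is at least of order $d^{1/3}$ and at most of order $d^{1/2}$. If $V$ is a nonconvex $C^2$ bounded perturbation of a strongly convex function, it is $e^{\Theta(d)}$. The polynomial lower bound comes from a partition of the cube by hyperplane cuts in which most cells have variance at least of order $d^{1/3}$ in some direction. This partition also gives a negative answer to a question of Lee and Vempala on needle decompositions.

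## 1 Introduction

Regularized optimal transport couples a source distribution $\sigma$ to a target distribution $\tau$. To transport a point $x$, one samples the conditional law $\pi_x$ of this coupling. The SCONES method of Daniels, Maunu and Hand [9] does so by Langevin dynamics. It writes $\pi_x=M_x\,\tau$, where the *compatibility function* $M_x$ comes from the dual potentials, and adds $\nabla\log M_x$ to a pretrained score for $\tau$.

For the quadratic cost with entropy regularization, $M_x$ is log-concave. An $\alpha$-strongly log-concave target therefore has conditionals with relaxation time at most $1/\alpha$. On this basis, [9] suggests that transport may help Langevin sampling, especially at small regularization. It leaves open what happens when the target is not log-concave.

We ask how far this guarantee can be extended. Our targets are product measures, which Langevin dynamics relaxes in a time independent of the dimension, so any growth in $d$ is caused by the transport. All of our lower bounds hold for most source points, with exact scores and exact potentials. Our contributions are as follows.

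1. For a convex $C^2$ one-dimensional potential with $\alpha=\inf V''$, the bound $1/\alpha$ is attained in the limit $d\to\infty$, including its constant. It cannot be replaced by a universal multiple of the target's own relaxation time.

2. For the uniform measure on the cube, and for any product of a finite-variance density with a log-affine piece, we construct sources whose conditionals need time $\Omega(d^{1/3})$ at all sufficiently small regularizations. This holds for every $f$-divergence regularizer.

3. For every log-concave target, the typical slowdown under entropy regularization is $O(\sqrt d)$. We show that log-concavity of $M_x$ alone cannot give a better bound.

4. If the one-dimensional law is sub-Gaussian and its $C^2$ potential has negative second derivative at some point, the relaxation time can be $e^{\Omega(d)}$. This happens at constant regularization, with a source of second moment $O(d)$ and with $\nabla^2\log M_x$ bounded independently of $d$.

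The sources are constructed for the purpose, and the results concern the continuous-time diffusion without annealing. For the quadratic cost we do not close the gap between the exponents $1/3$ and $1/2$.

## 2 Background and Related Work

Throughout, $\sigma$ and $\tau$ are probability measures on $\mathbb R^d$ with finite second moments, and $\tau$ has a density. We write $\tau_C$ for $\tau$ conditioned on a set $C$.

### 2.1 Regularized Optimal Transport

The *Sinkhorn coupling* at regularization $\lambda>0$ is the coupling $\pi$ of $\sigma$ and $\tau$ that minimizes
$$\int|x-y|^2\,d\pi+\lambda\,\mathrm{KL}(\pi\,\|\,\sigma\times\tau).$$
Unless stated otherwise, $\pi_x$ is its conditional law given $x$. The *$f$-regularized problem* replaces KL by $D_f(\pi\|\sigma\times\tau)$, where $f:(0,\infty)\to\mathbb R$ is convex, $f(1)=0$, and $f(0)$ is defined as a limit.

**Proposition 2.1** (see [15, Sections 2 and 4]). *The Sinkhorn coupling exists and is unique. A coupling is the Sinkhorn coupling if and only if its density with respect to $\sigma\times\tau$ has the form*
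$$M_x(y)=\exp\big((\varphi(x)+\psi(y)-|x-y|^2)/\lambda\big)$$
*for measurable real functions $\varphi,\psi$.*

The marginal constraint expresses $(|y|^2-\psi(y))/\lambda$ as a log-Laplace transform, which is convex. Hence $M_x$ is log-concave, as recalled in [9].

### 2.2 Langevin Sampling and Relaxation Times

The Poincaré constant $C_P(\nu)$ is the least $C$ such that $\operatorname{Var}_\nu g\le C\int|\nabla g|^2d\nu$ for all bounded Lipschitz $g$. It is the relaxation time of the Langevin diffusion for $\nu$, reflected at the boundary of the support if there is one. It is at least the largest eigenvalue of $\operatorname{Cov}\nu$, and $C_P(\mu^{\otimes d})=C_P(\mu)$.

**Proposition 2.2** (known bounds).

1. *(Brascamp–Lieb; see [3].) If $\nu$ is $\alpha$-strongly log-concave, then $C_P(\nu)\le1/\alpha$.*
2. *(Holley–Stroock; see [3].) If $\nu'\propto e^{-b}\nu$, then $C_P(\nu')\le e^{\operatorname{osc}b}\,C_P(\nu)$, where $\operatorname{osc}b=\sup b-\inf b$.*
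3. *(Bobkov [6], with Cheeger's inequality.) If $\nu$ is log-concave, then $C_P(\nu)^2\le C\operatorname{Var}_\nu(|y|^2)$ for a universal constant $C$.*

**Definition 2.3** (Worst-Case Relaxation Time). For a target $\tau$, let
$$R(\tau)=\sup\big\{r:\ \sigma\{x:C_P(\pi_x)\ge r\}\ge\tfrac12\ \text{ for some source }\sigma\big\}.$$

By Proposition 2.1, multiplying the source points and $\lambda$ by the same positive factor leaves the conditionals unchanged. So $R(\tau)$ does not depend on $\lambda$.

### 2.3 Conditioning and Slow Mixing

A single log-concave factor can multiply the Poincaré constant of the cube by order $d$: Barthe and Klartag [5] restrict the cube to a thin box around its diagonal. That box has negligible volume, whereas a lower bound on $R(\tau)$ needs slow conditionals that together carry half of the target. For typical observations of a log-concave measure, the largest growth we know of in earlier work is logarithmic. It occurs for a product of exponential laws observed in Gaussian noise; see Klartag and Lehec [13]. Lee and Vempala [14, Section 3.3] raised the possibility that, in every needle decomposition of an isotropic body by hyperplane cuts, a constant fraction of the needles has bounded variance. Theorem 4.2 rules this out.

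Outside the log-concave class, posterior sampling is hard under complexity assumptions for specially chosen priors [7, 12]. Free energy barriers are also known for Gaussian priors with nonlinear observations [4]. Theorem 4.5 is unconditional, uses a log-concave likelihood, and applies to every smooth sub-Gaussian i.i.d. prior that is not log-concave. Its last step is a clustering argument of the kind used for random constraint satisfaction [1] and for regression with binary coefficients [11].

## 3 Constructing Sources from Observations

We draw $Y\sim\tau$, make an observation of $Y$, and encode the result as a source point. Two kinds of observation can be encoded in this way.

**Proposition 3.1** (Exponential Observations). *Suppose that, given $Y=y$, an observation $\Xi$ has density*
$$\exp\big(\langle x(\xi),y\rangle+b(\xi)-v(y)\big)$$
*with respect to a fixed measure, and that $X=x(\Xi)$ has finite second moment. For every $\lambda>0$, the law of $(\lambda X/2,Y)$ is the Sinkhorn coupling of its marginals. Its conditionals are the laws of $Y$ given $\Xi$, and $-\log M_x$ differs from $v$ by an affine function.*

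A *hyperplane partition* is obtained from $\mathbb R^d$ by finitely many steps, each of which cuts one current cell with a hyperplane. It describes a sequence of adaptively chosen linear threshold observations.

**Proposition 3.2** (Hyperplane Partitions). *Suppose that the cells $C$ of a hyperplane partition with $C_P(\tau_C)>r$ have total measure greater than $p$. Then there is a finitely supported $\sigma$ with the following property. For each $f$ and all sufficiently small $\lambda$, every minimizer of the $f$-regularized problem satisfies $\sigma\{x:C_P(\pi_x)>r\}>p$.*

To build partitions with long cells, we keep track of directions along which a cell is exactly uniform.

**Definition 3.3** (Rods). A cell $C$ *carries the rods* $w_1,\dots,w_n$ if these vectors are nonzero and pairwise orthogonal, and there are affine functions $t_1,\dots,t_n$ with the following property. For $Y\sim\tau_C$, the variables $t_i(Y)$ are independent and uniform on $[-1,1]$, and they are jointly independent of $B=Y-\sum_it_i(Y)w_i$.

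In this case
$$\operatorname{Cov}\tau_C\succeq\tfrac13\sum_iw_iw_i^{\mathsf T}.\tag{1}$$

The cube $[-1,1]^d$ carries the rods $e_1,\dots,e_d$. Two rods span a rectangle, and cutting it into strips parallel to a diagonal replaces them with one rod of random length. Algorithm 1 repeats this operation, choosing each pair in light of the earlier outcomes.

> **Algorithm 1: Merging Rods.**
> **Input:** a cell with rods, a threshold $\Lambda$, and an integer $N$.
> Call a rod *short* if $|w|^2<\Lambda$. In every cell with at least two short rods, repeat the following steps.
>
> 1. Choose the two short rods $w_a,w_b$ whose squared lengths are closest. Put $z=(t_a-t_b)/2$ and $t=(t_a+t_b)/2$.
> 2. Cut along $z=j/N$ for all integers $|j|<N$.
> 3. For $1\le j<N$, put $h=1-j/N$ and cut the two strips $(j-1)/N<|z|<j/N$ along $t=\pm h$.
> 4. On each middle piece $|t|<h$, replace $w_a,w_b$ with $h(w_a+w_b)$, whose coordinate is $t/h$. On all other pieces, discard $w_a$ and $w_b$.

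For large $N$, two rods of squared length $s$ produce one of squared length about $2sU$, with $U$ uniform on $[0,1]$. The exponent $1/3$ comes from the identity
$$\mathbb E(2sU)^3=s^3+s^3.$$
The sum of the cubes of the squared lengths starts at $d$, and it is nearly conserved in expectation as the number of rods falls.

## 4 Theoretical Analysis

All proofs are in Appendix A. We begin with the setting of the guarantee in [9].

**Theorem 4.1** (Convex Potentials). *Let $\mu=e^{-V}dy$ be a probability measure with $V\in C^2(\mathbb R)$ convex, and let $\alpha=\inf V''$. Then $R(\mu^{\otimes d})\le1/\alpha$ and*
$$\lim_{d\to\infty}R(\mu^{\otimes d})=1/\alpha,$$
*where $1/0=\infty$.*

For example, take $V(y)=y^4+\alpha y^2/2+\mathrm{const}$ with $0<\alpha\le1$. The target has a Poincaré constant bounded uniformly in $\alpha$ and $d$, while those of its typical conditionals can approach $1/\alpha$.

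When the curvature vanishes on an interval, the growth in $d$ is polynomial. The underlying geometric statement is the following.

**Theorem 4.2** (Long Cells in the Cube). *Let $\tau$ be uniform on $[-1,1]^d$, and let $1\le k\le d$ be an integer. There is a hyperplane partition in which cells $C$ of total measure at least $1-e^{-k}$ have $k$ eigenvalues of $\operatorname{Cov}\tau_C$ that are at least*
$$\tfrac1{17}(d/k)^{1/3}.$$

Each of these cells carries a long rod, and further cuts parallel to that rod preserve it. The cells can therefore be refined into arbitrarily thin needles. With $k=\lceil\log d\rceil$ and $d\ge2$, all but a fraction $1/d$ of the cube lies in needles of variance $\Omega((d/\log d)^{1/3})$. This answers the question from [14].

**Theorem 4.3** (Flat Pieces). *Let $\mu$ have finite variance and a density that is positive and log-affine on some interval. For every $\delta\in(0,1)$ there is $c=c(\mu,\delta)>0$ such that, for all large $d$, the target $\mu^{\otimes d}$ has a finitely supported source with*
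$$\sigma\{x:C_P(\pi_x)\ge c\,d^{1/3}\}\ge1-\delta$$
*for all sufficiently small $\lambda$. The same holds for every minimizer of each $f$-regularized problem. The threshold on $\lambda$ depends on $\mu,\delta,d$ and $f$.*

The theorem covers uniform, exponential and Laplace laws, as well as smooth log-concave densities with a flat top. For these sources, decreasing $\lambda$ never removes the slowdown.

The next result bounds the slowdown for all log-concave targets, and it identifies exactly what log-concavity of $M_x$ can give.

**Theorem 4.4** (Log-Concave Compatibility Functions). *There are universal constants $c,C>0$ such that the following hold.*

1. *If $\tau=\int\nu_x\,d\sigma(x)$, where $\tau$ and all the $\nu_x$ have log-concave densities, then*
$$\int C_P(\nu_x)^2\,d\sigma(x)\le C\,d\,C_P(\tau)^2.$$
*In particular, $R(\tau)\le\sqrt{2Cd}\;C_P(\tau)$ for every log-concave $\tau$.*
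2. *For large $d$, the uniform measure on $[-1,1]^d$ has such a decomposition in which every $d\nu_x/d\tau$ is log-concave and $C_P(\nu_x)\ge c\sqrt d$ with probability at least $1/2$.*

Part 1 is a short consequence of Bobkov's inequality. We do not claim that the decomposition in part 2 comes from the quadratic cost.

Finally, an arbitrarily small amount of negative curvature permits exponentially slow mixing.

**Theorem 4.5** (Nonconvex Potentials). *Let $\mu=e^{-V}dy$ be sub-Gaussian, with $V\in C^2(\mathbb R)$ and $V''(y_0)<0$ for some $y_0$. There are $c,C>0$, depending only on $\mu$, such that the following holds. For all large $d$ and every $\lambda>0$, the target $\mu^{\otimes d}$ has a source $\sigma$ with these properties:*

1. *$\int|x|^2d\sigma\le C\lambda^2d$, and $0\preceq-\nabla_y^2\log M_x\preceq CI$.*
2. *With probability at least $1-e^{-cd}$ over $x\sim\sigma$, there is a Lipschitz function $g:\mathbb R^d\to[0,1]$ such that*
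$$\pi_x(g=0)\ge\tfrac13,\qquad\pi_x(g=1)\ge\tfrac13,\qquad\int|\nabla g|^2d\pi_x\le e^{-cd}.$$
*For these $x$, $C_P(\pi_x)\ge e^{cd}/9$.*

*If also $V=V_0+b$, with $V_0$ $\alpha_0$-strongly convex and $b$ bounded, then $R(\mu^{\otimes d})\le e^{d\operatorname{osc}b}/\alpha_0$.*

The bottleneck separates two sets that each have conditional probability at least $1/3$, so it is not caused by a rare trap.

The table collects the results for $C^2$ potentials that are bounded perturbations of strongly convex ones. In every row, $C_P(\mu^{\otimes d})$ is finite and independent of $d$.

| Potential | $R(\mu^{\otimes d})$ as $d\to\infty$ |
|---|---|
| $\inf V''=\alpha>0$ | tends to $1/\alpha$ |
| $\inf V''=0$ | tends to infinity and is $O(d^{1/2})$ |
| $V''\ge0$, with $V''=0$ on an interval | $\Omega(d^{1/3})$ and $O(d^{1/2})$ |
| $\inf V''<0$ | $e^{\Theta(d)}$ |

## 5 Discussion and Future Work

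One attraction of SCONES is that a single score model serves many sources. A mixing guarantee that is uniform over those sources needs much more than a target that mixes quickly. Within the class in the table, a dimension-free guarantee holds exactly when $V$ is strongly convex, and a polynomial guarantee holds exactly when $V$ is convex.

Two questions remain. The first is the growth of $R$ for the cube, which lies between $d^{1/3}$ and $d^{1/2}$. By Theorem 4.4, a better upper bound must use more than log-concavity, for instance the fact that all the functions $\log M_x$ share one Hessian. The second is whether natural conditions on the source, or the use of annealing, can prevent the slowdown. Our lower bounds do not address either possibility.

## A Proofs

### A.1 From Observations to Transport Plans

**Proof of Proposition 3.1.** By Bayes' rule, the law of $Y$ given $\Xi$ is
$$\exp\big(\langle X,y\rangle-v(y)-u(X)\big)\,\tau(dy),$$
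where $u(X)$ is the normalizing constant. This law depends on $\Xi$ only through $X$. The exponential is therefore the density of $(X,Y)$ with respect to the product of its marginals. For $x'=\lambda x/2$ we have
$$\langle x,y\rangle=\big(|x'|^2+|y|^2-|x'-y|^2\big)/\lambda,$$
so Proposition 2.1 applies. ∎

The next two proofs use the correspondence between semi-discrete transport and maxima of affine functions [2]. The separation of scales is similar to the one in [8].

**Lemma A.1.** *Let $(C_j)$ be a hyperplane partition and let $\epsilon>0$. There are affine functions $\ell_j$ with distinct gradients such that, outside a set of $\tau$-measure $\epsilon$, the index maximizing $\ell_j(y)$ is the index of the cell containing $y$.*

*Proof.* We use induction on the tree of cuts; a tree with no cuts is trivial. Let the first cut be $\{g=0\}$, with $g$ affine and nonconstant. Regard each of the two subtrees as a partition of all of $\mathbb R^d$, and choose families $\ell_j^+$ and $\ell_j^-$ for them with error $\epsilon/3$ each.

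Now take all the functions $\ell_j^++Lg$ and $\ell_j^--Lg$. For each $y$ with $g(y)\ne0$, the maximum is attained in the correct family once $L$ is large. So for large $L$ the additional error is at most $\epsilon/3$, and all the gradients are distinct. ∎

**Proof of Proposition 3.2.** The inequality $C_P(\nu)>r$ means that
$$\operatorname{Var}_\nu g>r\int|\nabla g|^2d\nu$$
for some bounded Lipschitz $g$. Among measures with densities, it is therefore preserved by sufficiently small changes in total variation.

Take $\ell_j(y)=\langle x_j,y\rangle+b_j$ from Lemma A.1. Let $j(y)$ be the maximizing index, which is unique almost everywhere, and let $L_j=\{y:j(y)=j\}$. As $\epsilon\to0$, we have $\tau(L_j)\to\tau(C_j)$. If $\tau(C_j)>0$, we also have $\tau_{L_j}\to\tau_{C_j}$ in total variation. Fix $\epsilon$ so that the sets $L_j$ with $C_P(\tau_{L_j})>r$ have total measure greater than $p$. Discard the indices with $\tau(L_j)=0$, and put
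$$\sigma=\sum_j\tau(L_j)\,\delta_{x_j}.$$

Let $\pi^0$ be the law of $(x_{j(Y)},Y)$. For any coupling $\pi$ of $\sigma$ and $\tau$, expanding the square gives
$$G(\pi):=\int|x-y|^2\,d(\pi-\pi^0)=2\int\big(\max_i\ell_i(y)-\ell_j(y)\big)\,d\pi(x_j,y)\ge0.$$

Let $\pi^\lambda$ be a minimizer of the $f$-regularized problem. Compare it with $(1-\gamma)\pi^0+\gamma\,\sigma\times\tau$, where $0<\gamma<1$. The density of this competitor is bounded above and away from zero, so its divergence is finite. Since $D_f\ge0$,
$$\limsup_{\lambda\to0}G(\pi^\lambda)\le\gamma\,G(\sigma\times\tau).$$
As $\gamma$ is arbitrary, $G(\pi^\lambda)\to0$, uniformly over the choice of minimizer.

The gap between the two largest values of $\ell_i(y)$ is positive $\tau$-almost everywhere, and the $y$-marginal of $\pi^\lambda$ is fixed. Hence $\pi^\lambda\{(x_j,y):j\ne j(y)\}\to0$. It follows that $\pi^\lambda_{x_j}\to\tau_{L_j}$ in total variation for each of the finitely many $j$. The first paragraph now gives the claim. ∎

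### A.2 Merging Rods

**Lemma A.2.** *Suppose that a cell carries $n$ rods of squared length $\ell$, and let $1\le k\le n$. The cell has a hyperplane partition such that, with conditional probability at least $1-e^{-k}$, the subcell containing $Y$ carries $k$ rods of squared length at least*
$$\Lambda=\ell\,\Big(\frac n{162k}\Big)^{1/3}.$$

*Proof.* If $\Lambda\le\ell$, no cuts are needed. Otherwise run Algorithm 1, with $N$ chosen below. Every branch has at most $n-1$ merges, so the partition is finite.

*Step 1: one merge.* The pair $(z,t)$ is uniform on $\{|z|+|t|\le1\}$. It is independent of $B$ and of the other rod coordinates. Each middle piece is a rectangle in $(z,t)$. On such a piece, $t/h$ is uniform on $[-1,1]$ and independent of $z$, and
$$t_aw_a+t_bw_b=(t/h)\,h(w_a+w_b)+z(w_a-w_b).$$
After adding $z(w_a-w_b)$ to $B$, Definition 3.3 holds for the new list of rods. On the other pieces it holds after adding $t_aw_a+t_bw_b$ to $B$.

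Let $H=h$ on the middle pieces and $H=0$ elsewhere. The new squared length is $H^2(|w_a|^2+|w_b|^2)$. The middle pieces have total probability $1-1/N$. The variable $U=(1-|z|)^2$ is uniform on $[0,1]$, and $|H^2-U|\le2/N$ on the middle pieces. Thus
$$\mathbb E|H^2-U|\le3/N.\tag{2}$$

*Step 2: a potential.* Define the *size* of a rod as $s=|w|^2/\Lambda$. Short rods have size less than $1$, and all rods have size less than $2$. Put
$$u(s)=\frac{s^3+s^6}{81},\qquad\Phi=\sum_{\text{rods}}u(s).$$
For $0\le s\le2$ we have $u(s)^2\le s^6/81$, and so
$$e^{-u(s)}\le1-u(s)+\frac{u(s)^2}2\le1-\frac{s^3+s^6/2}{81}.$$
Let $\bar s=(s_a+s_b)/2$ be the mean size of the merged pair. Using $\mathbb EU^3=1/4$ and $\mathbb EU^6=1/7$, we get
$$\mathbb E\,e^{-u(2\bar sU)}\le1-\frac{2\bar s^3+\frac{32}7\bar s^6}{81}\le e^{-2u(\bar s)}.\tag{3}$$

The function $e^{-u}$ is Lipschitz and bounded below by $e^{-1}$ on $[0,2]$. By (2), inequality (3) remains true with $H^2$ in place of $U$, at the cost of a factor $e^{C_0/N}$ with $C_0$ universal.

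Suppose that there are $m\ge2$ short rods before the merge. The closest pair satisfies $|s_a-s_b|\le1/(m-1)$. Since $u''\le36/81$ on $[0,1]$,
$$u(s_a)+u(s_b)-2u(\bar s)\le\frac1{9(m-1)^2}.$$
The potential $\Phi'$ after the merge therefore satisfies
$$\mathbb E\big[e^{-\Phi'}\mid\text{current cell}\big]\le e^{-\Phi}\exp\Big(\frac1{9(m-1)^2}+\frac{C_0}N\Big).\tag{4}$$

*Step 3: iteration.* Along each branch, $m$ strictly decreases. The error terms in the exponent of (4) thus sum to at most $\pi^2/54+C_0n/N$, which is less than $1/5$ for large $N$. By (4), $e^{-\Phi}$ divided by the accumulated error factors is a supermartingale. Initially
$$\Phi\ge\frac{n(\ell/\Lambda)^3}{81}=2k.$$
At termination we therefore have $\mathbb Ee^{-\Phi}\le e^{1/5-2k}$.

A terminal cell has at most one short rod. If it has fewer than $k$ other rods, then
$$\Phi\le(k-1)u(2)+u(1)=\frac{8k}9-\frac{70}{81}.$$
By Markov's inequality, this has probability at most
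$$\exp\Big(\frac{8k}9-\frac{70}{81}+\frac15-2k\Big)\le e^{-k}.\qquad∎$$

**Proof of Theorem 4.2.** Apply Lemma A.2 to the rods $e_1,\dots,e_d$. Then use (1) and the inequality $3\cdot162^{1/3}<17$. ∎

For the refinement into needles, fix a long rod $w_1$. A linear functional that vanishes on $w_1$ is a function of $(B,t_2,t_3,\dots)$, which is independent of $t_1$. Cutting along level sets of such functionals therefore preserves $w_1$ as a rod. Finitely many of these cuts make the projection of each cell onto $w_1^\perp$ as small as desired.

**Proof of Theorem 4.3.** Let the density of $\mu$ be log-affine on $[y_0-\rho,y_0+\rho]$. Group the coordinates into $\lfloor d/2\rfloor$ pairs. In each pair, cut along the four sides of the square
$$|y_1+y_2-2y_0|\le\rho,\qquad|y_1-y_2|\le\rho.$$
On this square the density depends only on $y_1+y_2$. A pair that falls in it thus supplies the rod $\frac\rho2(e_1-e_2)$, with coordinate $(y_1-y_2)/\rho$ and squared length $\rho^2/2$.

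The pairs fall in their squares independently, each with some probability $p>0$. For large $d$, cells of total measure at least $1-\delta/3$ therefore carry at least $pd/3$ rods. Apply Lemma A.2 in each of these cells with $k=\lceil\log(3/\delta)\rceil$. By (1), cells of total measure at least $1-2\delta/3$ then have Poincaré constant at least
$$\frac{\rho^2}6\Big(\frac{pd}{486k}\Big)^{1/3}.$$
Proposition 3.2, with $r$ equal to half of this value, completes the proof. ∎

### A.3 Convex Potentials

The following box is a weighted version of the diagonal example in [5]. Half of the coordinates move in each direction, so the linear part of $V$ cancels.

**Lemma A.3.** *Let $\mu=e^{-V}dy$ with $V$ continuous, and fix $y_0\in\mathbb R$, $\rho>0$ and $m\ge1$. Let $\theta\in\mathbb R^{2m}$ have $m$ entries $1$ followed by $m$ entries $-1$. Put*
$$t(y)=\frac{\langle\theta,y\rangle}{2m},\qquad Q_\epsilon=\big\{y:\ |t(y)|\le\rho,\ \|y-y_0\mathbf 1-t(y)\theta\|_\infty\le\epsilon\big\}.$$
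*Under $\mu^{\otimes2m}$ conditioned on $Q_\epsilon$, the law of $t$ is symmetric. As $\epsilon\to0$, it converges in total variation to*
$$\nu_m(dt)\propto e^{-mV_*(t)}\,\mathbf 1_{|t|\le\rho}\,dt,\qquad V_*(t)=V(y_0+t)+V(y_0-t).$$

*Proof.* Exchanging the two halves of the coordinates preserves the measure and $Q_\epsilon$, and it changes the sign of $t$. This proves symmetry.

Write $y=y_0\mathbf 1+t\theta+z$ with $z\perp\theta$. In these coordinates, $Q_\epsilon$ is the product of $[-\rho,\rho]$ with a polytope that shrinks to $z=0$. On it, $\sum_iV(y_i)-mV_*(t)\to0$ uniformly. This proves convergence. ∎

**Proof of Theorem 4.1.** Since $M_x$ is log-concave, the upper bound follows from Proposition 2.2(1).

For the lower bound, fix $0<r<1/\alpha$ and choose $a$ with $\alpha<a<1/r$. Choose $y_0$ and $\rho$ so that $V''\le a$ on $[y_0-\rho,y_0+\rho]$. Then $V_*'(t)\le2at$ for $0\le t\le\rho$. The density of $\nu_m$ relative to $e^{-mat^2}\mathbf 1_{|t|\le\rho}\,dt$ is therefore even and nondecreasing in $|t|$.

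Nondecreasing functions of $|t|$ are nonnegatively correlated. So the variance of $\sqrt{2m}\,t$ under $\nu_m$ is at least that of $N(0,1/a)$ conditioned on $[-\rho\sqrt{2m},\rho\sqrt{2m}]$. The latter variance tends to $1/a>r$. By Lemma A.3, we can fix $m$ and $\epsilon$ so that $\sqrt{2m}\,t$, a linear functional of norm one, has variance greater than $r$ on $Q_\epsilon$.

Split the coordinates into $\lfloor d/2m\rfloor$ blocks of size $2m$, and cut each block along the facets of $Q_\epsilon$. The cells are products over the blocks. With probability tending to one, some block lies in $Q_\epsilon$, and then the cell has Poincaré constant greater than $r$. Proposition 3.2 gives $R(\mu^{\otimes d})\ge r$ for all large $d$. ∎

### A.4 Log-Concave Compatibility Functions

**Proof of Theorem 4.4(1).** Translate so that $\tau$ is centered. Apply Proposition 2.2(3), then the law of total variance, and then the Poincaré inequality for $\tau$ twice:
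$$\int C_P(\nu_x)^2d\sigma\le C\int\operatorname{Var}_{\nu_x}(|y|^2)\,d\sigma\le C\operatorname{Var}_\tau(|y|^2)\le4C\,C_P(\tau)\,\mathbb E_\tau|y|^2\le4C\,d\,C_P(\tau)^2.$$
The Sinkhorn conditionals of a log-concave target are log-concave, so Markov's inequality gives the bound on $R(\tau)$. ∎

**Proof of Theorem 4.4(2).** Fix a smooth nonzero function $\chi:\mathbb R\to[0,1]$ supported in $[-\frac12,\frac12]$. Constants denoted by $C$ depend only on $\chi$. Let $\delta=\epsilon d^{-1/4}$, where $\epsilon$ is a small constant.

Draw $Z\sim\tau$. Given $Z$, draw independent variables $w_i$ that equal $\delta$ or $-\delta$ with probability $\chi(Z_i)/2$ each, and equal $0$ otherwise. For fixed $|t|\le1$, the point $Z+tw$ lies in the cube. Its density relative to $\tau$ is
$$\prod_i\Big(1+\frac{\chi(y_i+t\delta)+\chi(y_i-t\delta)}2-\chi(y_i)\Big)\le\exp\Big(\frac{t^2\delta^2}2F(y)+C\epsilon^4\Big),\tag{5}$$
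where $F(y)=\sum_i\chi''(y_i)$. Taylor's formula gives
$$\sup_{|t|\le1}|F(Z+tw)|\le|F(Z)|+|\langle\nabla F(Z),w\rangle|+Cd\delta^2.$$
Both $F(Z)$ and $\langle\nabla F(Z),w\rangle$ are sums of $d$ independent, bounded, centered variables. Hence
$$\mathbb E\sup_{|t|\le1}\delta^2|F(Z+tw)|\le C\epsilon^2.$$

Call $(Z,w)$ *good* if this supremum is at most $\epsilon$ and $|w|^2\ge\frac14d\delta^2\int\chi$. Markov's inequality and the law of large numbers show that the good event has probability at least $1-C\epsilon-o(1)$.

Let $t$ be uniform on $[-1,1]$ and let $Y'\sim\tau$, both independent of everything else. Put
$$Y=(1-\epsilon/d)(Z+tw)+(\epsilon/d)Y'.$$
Given a good $(Z,w)$, the vector $Y$ has a log-concave density supported in the cube. Its variance along $w$ is at least $(1-\epsilon/d)^2|w|^2/3$, which is at least a constant multiple of $\epsilon^2\sqrt d$.

Let $\zeta$ be the unnormalized law of $Y$ on the good event. On that event, $Z+tw$ lies in $\{\delta^2F\le\epsilon\}$. By (5),
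$$\zeta\le(1-\epsilon/d)^{-d}e^{\epsilon/2+C\epsilon^4}\,\tau\le e^{C\epsilon}\tau.$$
Fix $\epsilon$ so small that, for large $d$, the measure $\frac34\zeta$ is at most $\tau$ and has mass at least $\frac12$.

The density of $\zeta$ is a convolution of bounded compactly supported functions, so it is continuous. The remainder $\tau-\frac34\zeta$ thus has a continuous nonnegative density on the cube. Approximating this density from below by dyadic step functions writes the remainder as a countable mixture of uniform measures on dyadic cubes. Together with the components of $\frac34\zeta$, these give the required decomposition. ∎

### A.5 Nonconvex Potentials

We first use negative curvature to hide one nearly fair bit in a fixed linear functional of a bounded number of coordinates.

**Lemma A.4.** *Let $\mu$ be as in Theorem 4.5, and let $0<\eta<1$. There are an integer $D$, a linear functional $T$ on $\mathbb R^D$, finitely many affine functions $\ell_j$, and numbers $a_j$ with the following property. Draw $Y\sim\mu^{\otimes D}$, draw $J$ with $\mathbb P(J=j\mid Y)\propto e^{\ell_j(Y)}$, and put $S=\operatorname{sign}(T(Y)-a_J)$. Then*
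$$\mathbb E\,(T(Y)-a_J-S)^2<\eta^2,\qquad\sum_j\max_{s=\pm1}\mathbb P(J=j,S=s)<\tfrac23.\tag{6}$$

*Proof.* We first obtain (6) with $J$ equal to the cell index of a hyperplane partition.

Choose $\rho$ so that $V''<0$ on $[y_0-\rho,y_0+\rho]$. The function $V_*$ of Lemma A.3 is then strictly decreasing on $[0,\rho]$, so $\nu_m$ concentrates at $\pm\rho$ as $m\to\infty$. Fix $m$ and $Q=Q_\epsilon$ such that
$$\mathbb E\big[(|t|/\rho-1)^2\mid Q\big]\le\eta^2/16.$$
Take $r$ independent blocks of size $2m$, with $r$ so large that the probability that no block lies in $Q$ is at most $\eta^2/16$. Put $D=2mr$ and $T=\sum_{i\le r}t_i/\rho$, where $t_i$ is the value of $t$ on block $i$.

Cut every block along the facets of $Q$. Call the first block that lies in $Q$, if there is one, *special*. In each of the other blocks, cut further along finitely many level sets of $t_i$, so as to determine a quantized value $\hat t_i$. A sufficiently fine and wide grid makes $\mathbb E(t_i-\hat t_i)^2$ as small as we wish. Let $J$ be the resulting cell, and let $a_J$ be the sum of $\hat t_i/\rho$ over the blocks that are not special. Then
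$$T-a_J=T_*+\Delta.$$
Here $T_*$ is the value of $t/\rho$ on the special block, or $0$ if there is none, and $\|\Delta\|_{L^2}$ can be made arbitrarily small.

We have $\mathbb E(|T_*|-1)^2\le\eta^2/8$, and
$$|T-a_J-S|=\big||T-a_J|-1\big|\le\big||T_*|-1\big|+|\Delta|.$$
This gives the first inequality in (6).

The cells are products over the blocks, and the special block receives no further cuts. By Lemma A.3, $\operatorname{sign}T_*$ is a fair sign on every cell with a special block. The second expression in (6) is therefore at most
$$\tfrac12+\mathbb P(\text{no special block})+\mathbb P(\text{there is a special block and }S\ne\operatorname{sign}T_*).$$
The middle term is at most $1/16$, and the last term tends to zero as the grid is refined. This gives the second inequality.

Now fix the partition and the numbers $a_j$. Take affine functions from Lemma A.1 and multiply them by a large constant. The random index with $\mathbb P(J=j\mid Y)\propto e^{\ell_j(Y)}$ then agrees with the cell index with probability as close to one as we wish. Since $T\in L^2$ and there are finitely many $a_j$, both strict inequalities persist. ∎

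**Proof of Theorem 4.5.** Write $h_2$ for the binary entropy function in nats. Fix a universal constant $0<\gamma\le1/256$ so small that
$$h_2(\gamma^2)+\gamma^2\log2<\gamma/4,\qquad h_2(\gamma^2)+2\gamma\log(2\sqrt e/\gamma^2)\le\log(9/8).\tag{7}$$
Apply Lemma A.4 with $\eta=\gamma^2$, independently on $n=\lfloor d/D\rfloor$ disjoint groups of $D$ coordinates. From now on, $T(Y)$, $J$, $a_J$ and $S$ denote the resulting vectors of length $n$. The operator norm of $T:\mathbb R^d\to\mathbb R^n$ does not depend on $d$. By (6) and independence,
$$\sum_j\max_{s\in\{\pm1\}^n}\mathbb P(J=j,S=s)\le(2/3)^n.\tag{8}$$

*Step 1: a measurement matrix.* Let $q=\lceil\gamma n\rceil$, so that $q\le2\gamma n$ for large $n$. Let $\Pi$ be a uniformly random $q\times n$ matrix with orthonormal rows, and put $A=\sqrt{n/q}\,\Pi$. By [10, Lemma 2.2], each fixed $z\ne0$ and each $0<\beta<1$ satisfy
$$\mathbb P\big(|Az|^2\le\beta|z|^2\big)\le\exp\big(\tfrac q2(1-\beta+\log\beta)\big).$$
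For $\beta=1/4$, the right side is at most $e^{-q/4}$.

At most $e^{nh_2(\gamma^2)}2^{\gamma^2n}$ vectors in $\{0,\pm1\}^n$ have $\gamma^2n$ or fewer nonzero entries. By (7) and a union bound, we can fix $A$ with $\|A\|\le\gamma^{-1/2}$ such that
$$|A(s-s')|\ge\tfrac12|s-s'|\quad\text{for all }s,s'\in\{\pm1\}^n\text{ with }|s-s'|\le2\gamma\sqrt n.\tag{9}$$

*Step 2: the source.* Observe $\Xi=(J,W)$, where
$$W=AT(Y)+\gamma Z$$
and $Z\sim N(0,I_q)$ is independent of $(Y,J)$. This observation has the form required by Proposition 3.1, with
$$x(j,w)=(\nabla\ell_{j_i})_{i\le n}+\frac{T^{\mathsf T}A^{\mathsf T}w}{\gamma^2},\qquad v(y)=\sum_{i\le n}\log\sum_je^{\ell_j(y^{(i)})}+\frac{|AT(y)|^2}{2\gamma^2}.$$
Here $y^{(i)}$ is the $i$-th group of coordinates, and $x$ is zero on the unused coordinates. The affine functions do not depend on $d$, and $\|AT\|$ is bounded. Hence $\mathbb E|X|^2\le Cd$ and $0\preceq\nabla^2v\preceq CI$.

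Take $\sigma$ to be the law of $\lambda X/2$. This proves property 1. It remains to study the law of $Y$ given $(J,W)$.

*Step 3: clusters.* The coordinates of $E=T(Y)-a_J-S$ are independent, identically distributed and sub-Gaussian, with $\mathbb EE_i^2<\gamma^4$. By Chernoff's bound, the event
$$\mathcal G=\big\{|E|\le\gamma^2\sqrt n,\ \ |Z|\le2\sqrt q\big\}$$
fails with probability at most $2e^{-c_1n}$, where $c_1=c_1(\mu)>0$. On $\mathcal G$, the vector $S$ belongs to the list $\mathcal L(J,W)$ defined by
$$\mathcal L(j,w)=\big\{s\in\{\pm1\}^n:\ |w-A(a_j+s)|\le4\gamma^{3/2}\sqrt n\big\}.$$

Two members of a list satisfy $|A(s-s')|\le8\gamma^{3/2}\sqrt n$. By (9), their distance is either greater than $2\gamma\sqrt n$ or at most $16\gamma^{3/2}\sqrt n\le\gamma\sqrt n$. Being within distance $\gamma\sqrt n$ is therefore an equivalence relation on the list. Call its classes *clusters*. Each cluster has at most $e^{nh_2(\gamma^2)}$ members, and different clusters are more than $2\gamma\sqrt n$ apart.

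*Step 4: every cluster is light.* For a cluster $K$ of $\mathcal L(j,w)$, put
$$p_K=\mathbb P(\mathcal G,\ S\in K\mid J=j,W=w).$$
Given $(Y,J)$, the density of $W$ is at most $(2\pi\gamma^2)^{-q/2}$. So the joint density of $(J,S,W)$ at $(j,s,w)$ is at most $(2\pi\gamma^2)^{-q/2}\,\mathbb P(J=j,S=s)$.

The list is empty unless
$$|w-Aa_j|\le(\gamma^{-1/2}+4\gamma^{3/2})\sqrt n\le2\sqrt q/\gamma.$$
A ball of this radius in $\mathbb R^q$ has volume at most $(8\pi e/\gamma^2)^{q/2}$. Integrating over $w$, summing over $j$, and using (7) and (8), we obtain
$$\mathbb E\max_Kp_K\le e^{nh_2(\gamma^2)}\Big(\frac{2\sqrt e}{\gamma^2}\Big)^q\Big(\frac23\Big)^n\le\Big(\frac34\Big)^n.$$
The maximum over an empty list is taken to be zero.

By Markov's inequality, there is $c_2>0$ such that, for large $n$, with probability at least $1-e^{-c_2n}$ over $(J,W)$,
$$\mathbb P(\mathcal G^c\mid J,W)\le e^{-c_2n}\quad\text{and}\quad\max_Kp_K\le e^{-c_2n}.\tag{10}$$

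*Step 5: the slow function.* Fix an outcome $(j,w)$ that satisfies (10), with $n$ large. Adding clusters one at a time gives a union $\mathcal A$ of clusters whose weights $p_K$ sum to a number in $[\frac13,\frac12]$. The weights of the remaining clusters then sum to at least $\frac13$.

Let $\omega$ equal $1$ on $[0,\frac12]$, equal $0$ on $[1,\infty)$, and be affine in between. Define
$$g(y)=\omega\Big(\frac{\operatorname{dist}(T(y)-a_j,\ \mathcal A)}{\gamma\sqrt n}\Big).$$
On $\mathcal G$, the argument of $\omega$ is at most $\gamma$ if $S\in\mathcal A$, and it is at least $2-\gamma$ otherwise. So $g$ takes each of the values $0$ and $1$ with conditional probability at least $\frac13$, and $\nabla g(Y)=0$ on $\mathcal G$.

The Lipschitz constant of $g$ is at most $2\|T\|/(\gamma\sqrt n)$, which is at most $1$ for large $n$. By (10),
$$\mathbb E\big[|\nabla g(Y)|^2\mid J=j,W=w\big]\le e^{-c_2n}.$$
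The conditional variance of $g$ is at least the product of the probabilities of $\{g=0\}$ and $\{g=1\}$, hence at least $1/9$. Since $n\ge d/(2D)$ for large $d$, property 2 follows.

*The upper bound.* Suppose that $V=V_0+b$. For any source, $\pi_x$ is proportional to $e^{-\sum_ib(y_i)}$ times an $\alpha_0$-strongly log-concave measure. Parts 1 and 2 of Proposition 2.2 give $C_P(\pi_x)\le e^{d\operatorname{osc}b}/\alpha_0$. ∎
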